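# A Sharp Lower Bound for Linearizing the Generic Under-Actuated Surface Vessel with Regular Heading on a Straight Course

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generic under-actuated unmanned surface vessel (gUSV) is flat, but its known flat output is singular on every straight course. For every mass ratio $\gamma_1>0$ other than the hovercraft value $1$, we prove that no dynamic compensator, of any order, linearizes the vessel on a steady straight course while giving the heading a relative degree. More precisely, any parametrization by free functions whose heading is regular there leaves an error in the sway equation that cannot vanish to third order in the yaw rate and its derivatives. An explicit flat system attains second order. Without regularity every finite order is attained, and we leave open whether the error can then be zero. For odd integers $\gamma_1$ we also construct exact time-varying linearizations at a dense set of the curved motions on which the known flat output is singular.

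## 1 Introduction

A feedback linearization can be used only along motions on which it is non-singular, and a ship spends most of its time on or near a straight course. For the vessel with circular hull, the hovercraft, the position is a flat output that is non-singular on a steady straight course [3]. We ask how much of this survives for other hulls.

The gUSV is the horizontal plane model [1], [2]

$$
\begin{aligned}
&\dot x=u\cos\theta-v\sin\theta, &&\dot u=\gamma_1^{-1}vr-\beta_1u+u_1,\\
&\dot y=u\sin\theta+v\cos\theta, &&\dot v=-\gamma_1ur-\beta_2v,\\
&\dot\theta=r, &&\dot r=\gamma_2uv-\beta_3r+u_2 .
\end{aligned}\tag{1}
$$

The inputs are the surge force $u_1$ and the yaw moment $u_2$. Only two parameters matter here, and we write $\gamma=\gamma_1>0$ and $\beta=\beta_2>0$. The hovercraft has $\gamma=1$.

Klotz and Vassiliou [1] used Lie symmetries to linearize (1) by dynamic feedback. They found a flat output with the heading $\theta$ as one component; see also [6, Example 7.15] and, for a four-state ship model, [5, Proposition 5.1]. The Jacobian of their linearization is a constant times the fourth power of

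$$
\Delta=(1+\gamma)^2r^4-(1+2\gamma)\dot r^2+(1+\gamma)r\ddot r+\beta^2r^2+\beta(1-\gamma)r\dot r,\tag{2}
$$

so it vanishes on every straight course. The criterion of Kaminski, Lévine and Ollivier [7] for a singularity to be intrinsic gives no information on a steady straight course, because the variational system there is controllable (Section 4). One practical recourse is to steer the generic vessel with formulas derived for the hovercraft [4].

We measure a parametrization by the side force that would be needed to realize the motions it produces. For $\gamma\ne1$, near a steady straight course, our results are as follows.

* If the heading is *regular* (Subsection 1.1), the side force cannot vanish to third order on the straight courses (Theorem 1). This excludes every linearizing compensator for which the heading has a relative degree, whatever its order and whether or not it is endogenous (Corollary 2).
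* The bound is sharp: an explicit flat system with regular heading attains second order (Theorem 4). The hovercraft parametrization attains only first order.
* Regularity cannot be dropped from the bound: without it, every finite order is attained (Theorem 5).

We do not decide whether an exact linearization with irregular heading exists on a straight course. Appendix B shows that the vanishing of $\Delta$ along a motion is not by itself an obstruction, at least for odd integers $\gamma$.

### 1.1 Parametrizations with regular heading

Let $w=(w^1,\dots,w^N)$ be free functions of $t$, with $N$ arbitrary. A *differential function* is a smooth function of $t$ and finitely many derivatives of $w$, defined near a given infinite jet. The total time derivative is written $D$ or with a dot.

A *parametrization* is any pair of differential functions $z=x+\mathrm iy$ and $\theta$. It determines

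$$
r=\dot\theta,\qquad u+\mathrm iv=e^{-\mathrm i\theta}\dot z,\qquad \mathcal E=\dot v+\gamma ur+\beta v .\tag{3}
$$

The surge and yaw equations then define $u_1$ and $u_2$. Thus the parametrization produces trajectories of (1) precisely when the *side force* $\mathcal E$ is identically zero, and we then call it *exact*. Every flat output gives an exact parametrization. So does every dynamic feedback linearization, with $w$ the outputs of the Brunovsky normal form.

A jet is *straight* if $D^jr=0$ there for all $j\ge0$. We consider straight jets at which

$$
\dot u+\beta u\ne0 .\tag{4}
$$

This includes every *steady straight course*, on which $r=v=0$ and $u$ is a non-zero constant. We say that $\mathcal E$ *vanishes to order $n$* near a straight jet $o$ if it vanishes, together with its partial derivatives of order less than $n$, at all straight jets in a neighbourhood of $o$.

**Definition 1.** The heading is *regular* at $o$ if there are a component $h$ of $w$ and an integer $m\ge0$ such that $\partial\theta/\partial h^{(m)}\ne0$ at $o$, and $\theta$ involves no higher derivative of $h$ near $o$.

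Nothing is required of the dependence of $\theta$ on the other components, or of $z$. The parametrization of [1] has regular heading wherever it is defined, with $m=0$. So does the hovercraft parametrization, with $m=2$. There $z$ is free and $e^{\mathrm i\theta}$ is parallel to $\ddot z+\beta\dot z$. It is non-singular at the straight jets satisfying (4), and its side force is $(\gamma-1)ur$.

## 2 Singular Motions of the Generic USV

Introduce the body-frame position $p+\mathrm iq=e^{-\mathrm i\theta}z$. By (3),

$$
\dot p=u+rq,\qquad \dot q=v-rp .\tag{5}
$$

Put $\kappa=1+1/\gamma>1$ and, for any function $s$,

$$
\sigma=v+\gamma rp-sq .
$$

Differentiating with (3) and (5) gives the identity

$$
\dot\sigma+(s+\beta)\sigma=\mathcal E+\gamma p\,\big(\dot r+(\beta+\kappa s)r\big)-q\,\big(\dot s-\gamma r^2+s(s+\beta)\big).\tag{6}
$$

Both brackets vanish along the integral curves of the vector field

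$$
V=r\,\partial_\theta-(\beta+\kappa s)r\,\partial_r+\big(\gamma r^2-s(s+\beta)\big)\partial_s .\tag{7}
$$

We call a motion *singular* if its heading comes from such a curve.

To relate this to [1], suppose that $r\ne0$. Define $s$ by the vanishing of the first bracket in (6), and denote the second bracket by $\delta$. Substitution in (2) gives $\Delta=-\gamma\kappa^2r^2\delta$, and (6) becomes

$$
\dot\sigma+(s+\beta)\sigma=\mathcal E-\delta q,\qquad \sigma=\dot q+(1+\gamma)rp-sq .\tag{8}
$$

If $\mathcal E=0$ and $\Delta\ne0$, these equations give $q$ and $p$ in terms of $\sigma$, $\theta$ and their derivatives. The flat output of [1] is $[r\sigma,\theta]$, once $ze^{\mathrm i\theta}$ there is read as $ze^{-\mathrm i\theta}$. It fails along all singular motions.

Straight courses are the singular motions with $r=0$. For each real $s$ they are limits of curved singular motions. The lower bound comes from the dependence of this limit on $s$.

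## 3 A Lower Bound via Singular Motions

Throughout this section $\gamma\ne1$. Suppose that a parametrization has regular heading at a straight jet $o$ satisfying (4), and that $\mathcal E$ vanishes to order three near $o$. We derive a contradiction in three steps.

**Step 1: adapted coordinates.** Take $h$ and $m$ from Definition 1. Let $X$ denote $t,h,\dots,h^{(m-1)}$ together with all derivatives of the other components of $w$. By the implicit function theorem,

$$
h^{(m)}=b(X,\theta),\qquad b_\theta\ne0 .
$$

The function $r_j=D^{j+1}\theta$ is affine in $h^{(m+j+1)}$, with non-zero coefficient, and contains no higher derivative of $h$. Hence $X,\theta,r_0,r_1,\dots$ are coordinates near $o$, and the straight jets are given by $r_0=r_1=\dots=0$. In these coordinates

$$
D=F+r_0\partial_\theta+\sum_{j\ge0}r_{j+1}\partial_{r_j},\qquad F=F_0+bF_1 .\tag{9}
$$

Here $F_1=\partial/\partial h^{(m-1)}$, or $F_1=0$ if $m=0$. Both $F_0$ and $F_1$ are vector fields in the variables $X$ alone, with coefficients independent of $\theta$.

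Write $\bar f(X,\theta)$ for the restriction of a differential function $f$ to the straight jets. Then $\overline{Df}=F\bar f$, so that

$$
F\bar z=e^{\mathrm i\theta}(\bar u+\mathrm i\bar v),\qquad (F+\beta)\bar v=0,\qquad (F+\beta)\bar u\ne0 .\tag{10}
$$

By (4), we may shrink the neighbourhood so that the inequality holds everywhere.

**Step 2: expansion along the singular motions.** Let $f^\sharp(X,\theta,r,s)$ be obtained from $f$ by substituting $r_j=V^jr$. By (9),

$$
(Df)^\sharp=(F+V)f^\sharp .
$$

Each $V^jr$ is a polynomial in $(r,s)$ divisible by $r$. Therefore

$$
f^\sharp=\bar f+rf_{[1]}+r^2f_{[2]}+O(r^3),
$$

where the $f_{[k]}$ are *polynomials in $s$* with coefficients depending on $(X,\theta)$. Our assumption gives $\mathcal E^\sharp=O(r^3)$.

For any expansion $\sum r^kf_{[k]}$, the coefficient of $r^k$ in its image under $F+V$ is

$$
\Lambda_kf_{[k]}+\partial_\theta f_{[k-1]}+\gamma\,\partial_sf_{[k-2]},\qquad
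\Lambda_k=F-s(s+\beta)\partial_s-k(\beta+\kappa s).
$$

If a polynomial $P$ in $s$ has leading term $cs^d$, then $\Lambda_kP$ has the term $-(d+k\kappa)cs^{d+1}$ and no higher one. Since $\kappa>1$, we obtain the following rule.

> $(*)$ Let $k\ge1$. If one of $\Lambda_kP$, $(\Lambda_k+\beta)P$, $(\Lambda_k+s+\beta)P$ is independent of $s$, then $P=0$.

We apply it three times. The coefficient of $r$ in $\mathcal E^\sharp$ gives

$$
(\Lambda_1+\beta)v_{[1]}=-\bar v_\theta-\gamma\bar u .
$$

Hence $v_{[1]}=0$ and $\bar v_\theta=-\gamma\bar u$. The coefficient of $r$ in the second equation of (5) now gives

$$
\Lambda_1q_{[1]}=-\bar q_\theta-\bar p .
$$

Hence $q_{[1]}=0$ and $\bar q_\theta=-\bar p$.

It follows that $\sigma=v^\sharp+\gamma rp^\sharp-sq^\sharp$ has $\sigma_{[0]}=\bar v-s\bar q$ and $\sigma_{[1]}=\gamma\bar p$. By (6) and (7), $(F+V+s+\beta)\sigma=\mathcal E^\sharp$. The coefficient of $r^2$ in this equation gives

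$$
(\Lambda_2+s+\beta)\sigma_{[2]}=\gamma(\bar q-\bar p_\theta).
$$

Hence $\bar p_\theta=\bar q$. Since $\bar z=e^{\mathrm i\theta}(\bar p+\mathrm i\bar q)$, we have shown that

$$
\bar z_\theta=0,\qquad \bar v_\theta=-\gamma\bar u .\tag{11}
$$

**Step 3: a line of velocities.** By (11), the complex-valued functions $Z_0=F_0\bar z$ and $Z_1=F_1\bar z$ are independent of $\theta$. By (9) and (10),

$$
e^{\mathrm i\theta}(\bar u+\mathrm i\bar v)=Z_0+bZ_1 .\tag{12}
$$

So the velocity stays on a line as $\theta$ varies with $X$ fixed. Obtaining a line from the highest derivative of a free function is the idea behind Hilbert's argument [8] and the ruled manifold criterion of Rouchon and Sluis [9], [10].

Suppose that $Z_1$ vanishes identically. Then (12) gives $\bar v_\theta=-\bar u$. With (11) and $\gamma\ne1$ this forces $\bar u=0$, contrary to (10).

We may therefore pass to a smaller open set, a product of an open set in $X$ and an interval in $\theta$, on which

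$$
Z_1=\mathrm i\,n\,e^{\mathrm i\alpha},\qquad \cos\phi>0,\qquad \phi=\theta-\alpha .
$$

Here $n\ne0$ and $\alpha$ are real functions of $X$. Write $e^{-\mathrm i\alpha}Z_0=U+\mathrm iB_0$ and $B=B_0+nb$. Then $U$ is independent of $\theta$, we have $B_\theta\ne0$, and (12) reads

$$
U=\bar u\cos\phi-\bar v\sin\phi,\qquad B=\bar u\sin\phi+\bar v\cos\phi .\tag{13}
$$

Moreover $F=G_0+BG_1$, where $G_1=F_1/n$ and $G_0=F_0-B_0G_1$ are independent of $\theta$.

Define

$$
\mathcal Lf=-\gamma^{-1}f_\theta\cos\phi-f\sin\phi .
$$

By (11) and (13), $\mathcal L\bar v=U$. Applying $G_i$ to this equation and using (13) gives

$$
\mathcal L(G_i\bar v)=G_iU-(G_i\alpha)B,\qquad i=0,1 .
$$

Put $J=G_1\bar v$. The second equation of (10) says that $BJ=-G_0\bar v-\beta\bar v$. Hence

$$
\mathcal LJ=G_1U-(G_1\alpha)B,\qquad \mathcal L(BJ)=-(G_0U+\beta U)+(G_0\alpha)B .\tag{14}
$$

Now fix $X$, and set

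$$
\lambda=\tan\phi,\qquad \varrho=(1+\lambda^2)^{(\gamma-1)/2},\qquad R=\int_0^\lambda\varrho .
$$

A direct calculation gives $\frac{d}{d\lambda}\big(f\cos^{-\gamma}\phi\big)=-\gamma\varrho\,\mathcal Lf$. Thus $\bar v\cos^{-\gamma}\phi=\omega-\gamma UR$ for a real constant $\omega$. Since $\bar v=B\cos\phi-U\sin\phi$, we get

$$
B=U\lambda+\frac{\omega-\gamma UR}{\varrho},\qquad (U,\omega)\ne(0,0),\tag{15}
$$

where the inequality follows from $B_\theta\ne0$. With $j=J\cos^{-\gamma}\phi$, equations (14) become

$$
\frac{dj}{d\lambda}=\varrho\,(a_1+a_2B),\qquad \frac{d(Bj)}{d\lambda}=\varrho\,(a_3+a_4B).\tag{16}
$$

The $a_i$ are real constants, and $a_1=-\gamma\,G_1U$.

Lemma 6 of Appendix A shows that (15) and (16) force $j=0$, unless $\gamma=3$, $U=0$ and $a_1\ne0$. If $J$ were non-zero at some point, we would therefore have both $U=0$ and $G_1U\ne0$ on an open set of values of $X$. This is impossible, so $J=0$.

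Consequently $F_1\bar v=0$, and by (10), $(F_0+\beta)\bar v=0$. Differentiating these two equations in $\theta$ and using (11) gives $F_1\bar u=0$ and $(F_0+\beta)\bar u=0$. This contradicts the inequality in (10), and establishes the main result.

**Theorem 1.** *Let $\gamma>0$ and $\gamma\ne1$. Let a parametrization, with any number of free functions and of any order, have regular heading at a straight jet $o$ where $\dot u+\beta u\ne0$. Then its side force does not vanish to order three near $o$. In particular, the parametrization is not exact.*

We draw two consequences. Recall that an output has *relative degree* $\rho$ at a point if its derivatives of order less than $\rho$ are independent of the input near that point, while its $\rho$th derivative has non-zero gradient in the input at the point. This property is invariant under static feedback.

Consider a Brunovsky normal form with inputs $(w^i)^{(k_i)}$. An output of relative degree $\rho$ involves no derivative of $w^i$ of order above $k_i-\rho$. For at least one $i$, its partial derivative in $(w^i)^{(k_i-\rho)}$ is non-zero. A heading with a relative degree is therefore regular.

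**Corollary 2.** *Let $\gamma>0$ and $\gamma\ne1$. Apply to (1) a smooth dynamic compensator of any order and with any number of inputs, possibly time-varying and not necessarily endogenous. Suppose that the closed loop is static feedback linearizable near a point of a trajectory on which $r\equiv0$ and $\dot u+\beta u\ne0$. Then the heading has no relative degree at that point.*

The second consequence can be checked on a candidate flat output without inverting it. By (1) and (5), coordinates on the jets of trajectories are $t$, $q$, $v$ and all derivatives of $\theta$ and $p$. Call a function $\varphi$ of these coordinates *regular in surge* at $o$ if, for some $n\ge0$, we have $\partial\varphi/\partial p^{(n)}\ne0$ at $o$ and $\varphi$ involves no higher derivative of $p$ near $o$. Examples are the surge speed, the surge force, and the position of any point of the hull measured along the course.

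**Corollary 3.** *Let $\gamma>0$ and $\gamma\ne1$. At a straight jet $o$ of (1) where $\dot u+\beta u\ne0$, there is no flat output with a component that is regular in surge.*

*Proof.* Suppose that $[h,\varphi]$ is a flat output at $o$, with $\varphi$ regular in surge. At each jet near $o$, let $d$ be the dimension of the cotangent space modulo $dt$ and all $d\theta^{(j)}$ and $d\varphi^{(j)}$. On a small neighbourhood of $o$, each $\varphi^{(j)}$ involves $p^{(n+j)}$ with non-zero coefficient and no higher derivative of $p$. Hence $d=n+2$ throughout that neighbourhood.

Now compute $d$ in the flat coordinates, with $c_i=\partial\theta/\partial h^{(i)}$. Let $m$ be the largest $i$ for which $c_i$ is not identically zero on the neighbourhood. At a jet where $c_m\ne0$ we find $d=m$.

Let $m_0$ be the largest $i$ for which $c_i$ is not identically zero on the straight jets of the neighbourhood. Since $D$ is tangent to the set of straight jets, a coefficient that vanishes on this set does so with all its total derivatives. Thus $m_0$ exists, because $d$ is finite, and $d=m_0$ at a straight jet where $c_{m_0}\ne0$.

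Hence $m=m_0$, and the heading is regular at that straight jet. If the neighbourhood is small, (4) holds there, and Theorem 1 gives a contradiction. ∎

## 4 Flat Approximation of the Generic USV

In this section we show that the order in Theorem 1 is best possible and that its regularity assumption is needed. Both facts come from solving

$$
\mathcal E=f-\gamma r^2q\tag{17}
$$

for a given function $f$. By (5), this is the system

$$
\dot q=v-rp,\qquad \dot v=-\beta v-\gamma r\dot p+f .
$$

It is linear in $(\theta,q,v)$ once $p(t)$ is prescribed. Define

$$
T=\ddot p+\beta\dot p,\qquad a=\frac{\gamma-1}{\gamma}\,\frac{\dot p}{T},\qquad K=1+\dot a-\beta a ,
$$

and work where $T\ne0$ and $K\ne0$. On a straight course $T=\dot u+\beta u$. On a steady straight course $T=\beta u$ and $K=1/\gamma$, so both conditions hold.

In the variables $Q=q+\theta p$ and $\nu=v+\gamma\theta\dot p$, the system becomes

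$$
\dot Q=\nu+(1-\gamma)\theta\dot p,\qquad \dot\nu=-\beta\nu+\gamma T\theta+f .
$$

With $h=Q+a\nu$, the first equation may be replaced by $\dot h=K\nu+af$. These steps are reversible. The general solution of (17) is therefore given, for arbitrary $p$ and $h$, by

$$
\nu=\frac{\dot h-af}{K},\qquad
\theta=\frac{\dot\nu+\beta\nu-f}{\gamma T},\qquad
q=h-a\nu-\theta p,\qquad
z=e^{\mathrm i\theta}(p+\mathrm iq).\tag{18}
$$

When $f=0$, the highest derivative of $h$ in $\theta$ is $\ddot h$, with coefficient $1/(\gamma TK)$. This gives the matching example.

**Theorem 4.** *Let $\gamma>0$. Where $T\ne0$ and $K\ne0$, and in particular near every steady straight course, formulas (18) with $f=0$ define a parametrization with regular heading and side force*

$$
\mathcal E=-\gamma r^2q ,
$$

*which vanishes to order two. The system obtained by adding this term to the sway equation of (1) is flat there, with flat output*

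$$
\big[\,p,\ \ q+\theta p+a(v+\gamma\theta\dot p)\,\big].
$$

No condition is placed on the yaw rate. The modified system has the same straight courses as (1), and the same variational system along them. That variational system is therefore controllable on a steady straight course, as stated in the Introduction.

We now allow $f$ to depend on the free functions $p$ and $h$. Write $r[f]$ and $q[f]$ for the yaw rate and the function $q$ given by (18). Both are affine in $f$ and its derivatives. Put $r_j=D^jr[0]$, and let $\mathcal I$ be the ideal generated by the $r_j$. Every power of $\mathcal I$ is stable under $D$. Define

$$
f_0=0,\qquad f_{k+1}=\gamma\,r[f_k]^2\,q[f_k].
$$

By induction,

$$
f_k\in\mathcal I^2,\qquad r[f_k]-r_0\in\mathcal I^2,\qquad f_{k+1}-f_k\in\mathcal I^{k+2}.
$$

By (17), the parametrization (18) with $f=f_k$ has side force $f_k-f_{k+1}\in\mathcal I^{k+2}$.

It remains to check that no new straight jets have appeared near a given straight jet $o$. Put $\tilde r=r[f_k]$. For some $L$, the difference $\tilde r-r_0$ is a combination of products $r_ir_{i'}$ with $i+i'\le L$. Then $D^j\tilde r-r_j$ is a combination of such products with $i+i'\le L+j$.

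For $j\le L$, each product has a factor among $r_0,\dots,r_L$. The equations $D^j\tilde r=0$, $j\le L$, thus form a homogeneous linear system for $r_0,\dots,r_L$ whose matrix is the identity at $o$. Near $o$ they force $r_0=\dots=r_L=0$. For $j>L$, each product has a factor of index less than $j$, so the remaining equations force $r_j=0$ by induction. Conversely, where all $r_j$ vanish, the parametrizations with $f=f_k$ and $f=0$ produce the same jets. We obtain the following.

**Theorem 5.** *Let $\gamma>0$ and $n\ge1$. Near any point of a steady straight course there is a parametrization with two free functions that produces all nearby straight jets of (1) and whose side force vanishes to order $n$.*

For $\gamma\ne1$ and $n\ge3$, its heading is irregular by Theorem 1. Thus no bound on the order of the side force can decide the exact problem with irregular heading. The iteration is in the spirit of the formal solutions of the flatness equations in [11]. The argument about straight jets is the one familiar from Ritt's low power theorem [12].

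## Appendix A A Lemma on Two Quadratures

This appendix proves the fact used in Step 3 of Section 3.

**Lemma 6.** *Let $\gamma>0$ and $\gamma\ne1$, and let $B$ be given by (15) with real $(U,\omega)\ne(0,0)$. Suppose that a real function $j\not\equiv0$ satisfies (16) on an interval, with real constants $a_i$. Then $\gamma=3$, $U=0$ and $a_1\ne0$.*

*Proof.* Put $k=(\gamma-1)/2$, so that $k>-\frac12$ and $k\ne0$. The functions $\varrho$, $R$, $B$ and $j$ continue analytically to the real line, where they are real. From $0$ they continue along the imaginary axis to a slit neighbourhood of $\lambda=\mathrm i$. Equations (16) persist.

Write $\zeta=\lambda-\mathrm i$, and let $g,g_0,g_1,\dots$ denote functions holomorphic at $\zeta=0$. The function $\varrho$ is $\zeta^k$ times a non-vanishing holomorphic function. Since $k>-1$, termwise integration shows that every $\varrho g$ has a primitive of the form $\zeta\varrho\tilde g$, with $\tilde g$ holomorphic.

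The number

$$
R(\mathrm i)=\mathrm i\int_0^1(1-\tau^2)^k\,d\tau
$$

is purely imaginary and non-zero. As $U$ and $\omega$ are real, $W=\omega-\gamma UR(\mathrm i)$ is non-zero. Equations (15) and (16) give

$$
B=\frac W\varrho+g_0,\qquad j=\ell+\zeta\varrho g_1,\qquad Bj=g_2+\zeta\varrho g_3,
$$

where $\ell=j(\mathrm i)+a_2W\zeta$. Multiplying the first two expressions and comparing with the third, we find

$$
\frac{W\ell}{\varrho}=g_4+\zeta\varrho g_5 .\tag{19}
$$

The powers of $\zeta$ on the right have exponents in

$$
\Sigma=\{0,1,2,\dots\}\cup\{k+1,k+2,\dots\}.
$$

If $j(\mathrm i)\ne0$, the left side has leading exponent $-k$. This is not in $\Sigma$, because $-k<\frac12<k+1$ and $k\ne0$. Hence $j(\mathrm i)=0$.

If also $a_2=0$, then $j=j(0)+a_1R$. The real and imaginary parts of $j(\mathrm i)=0$ give $j(0)=a_1=0$, contrary to $j\not\equiv0$.

So $a_2\ne0$, and the left side of (19) has leading exponent $1-k$. This cannot lie in $\{k+1,k+2,\dots\}$, since $-2k<1$ and $k\ne0$. It is therefore a non-negative integer. As $1-k<\frac32$ and $1-k\ne1$, we get $k=1$, that is, $\gamma=3$.

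In this case $\varrho=1+\lambda^2$ and $\varrho B=\omega-2U\lambda$. The function $j$ is a real polynomial of degree at most three that vanishes at $\mathrm i$, so $j=\varrho\,(e_0+e_1\lambda)$. Its derivative is $3e_1\varrho+2(e_0\lambda-e_1)$. The first equation of (16) gives

$$
a_1=3e_1,\qquad e_0=-a_2U,\qquad e_1=-\tfrac12a_2\omega .
$$

Hence

$$
Bj=-\tfrac12a_2(\omega-2U\lambda)(2U+\omega\lambda),\qquad
\frac{d(Bj)}{d\lambda}=-\tfrac12a_2\big(\omega^2-4U^2-4U\omega\lambda\big).
$$

By the second equation of (16), $a_3=0$ and the last expression is a multiple of $\omega-2U\lambda$. This means that $2U(\omega^2+4U^2)=0$. Thus $U=0$, so $\omega\ne0$ and $a_1=-\frac32a_2\omega\ne0$. ∎

## Appendix B Remark on the curved singular motions

The linearization of [1] also fails on the singular motions with $r\ne0$. Theorem 1 has no general analogue there.

**Theorem 7.** *Let $\gamma$ be an odd positive integer. Among the jets of singular trajectories of (1) with $r\ne0$, a dense set has the following property. The jet is produced by an exact, time-varying parametrization with two free functions and regular heading, for which $t$, the states, the inputs and all input derivatives have independent differentials at that point.*

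Completing the states to coordinates on a finite jet space of the free functions turns such a parametrization into a time-varying dynamic feedback linearization. We do not claim that the compensator is endogenous.

*Proof.* Where $r\ne0$, use $s$ and $\delta$ from Section 2, and put $\nabla=D+s+\beta$. By (8), any differential functions $\theta,q,\sigma$ with

$$
\nabla\sigma=-\delta q\tag{20}
$$

determine an exact parametrization. The jets of trajectories have coordinates $t$, $\sigma$ and the derivatives of $\theta$ and $q$. The singular ones are given by $D^j\delta=0$ for all $j$. After a time translation and a rotation, we may work near a singular jet with $t=0$ and $\cos\theta\ne0$. Put $\lambda=\tan\theta$.

*A linear equation for the singular headings.* Consider the integral curve of (7) with initial value $I=(\theta_0,r_0,s_0)$, and define

$$
\xi=e^{\mathrm i\theta}(s+\mathrm i\gamma r),\qquad
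\chi=e^{\mathrm i\theta}\exp\Big(\frac1\gamma\int_0^ts\Big),\qquad
\mu=\exp\int_0^t(s+\beta).
$$

From (7) we get $\dot\xi=-(s+\beta)\xi$, and hence $\gamma|\chi|^{\gamma-1}\dot\chi=\xi(0)e^{-\beta t}$. Therefore $\chi=e^{\mathrm i\theta_0}+\ell\,\xi(0)$, where the real function $\ell$ satisfies

$$
\gamma\int_0^\ell\big|1+\tau(s_0+\mathrm i\gamma r_0)\big|^{\gamma-1}d\tau=\frac{1-e^{-\beta t}}{\beta}.
$$

For odd $\gamma$ the left side is a polynomial in $\ell$, $r_0$ and $s_0$. So $\lambda=\operatorname{Im}\chi/\operatorname{Re}\chi$ is algebraic over the field generated by $\tan\theta_0$, $r_0$, $s_0$ and $e^{-\beta t}$.

As in the classical proof that algebraic functions satisfy linear differential equations [13], all time derivatives of $\lambda$ lie in one finite extension of this field. They are therefore linearly dependent, and

$$
\sum_{j=3}^kA_j(t,I)\,\lambda^{(j)}=0,\qquad A_k\not\equiv0,
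$$

with coefficients polynomial in the four generators. Write this operator as $\sum_{i=1}^dC_i(I)L_i$, where the $L_i$ are distinct monomials $e^{-l\beta t}D^j$.

*An auxiliary flat system.* Now let $\lambda$ and $g$ be arbitrary functions, and consider

$$
\dot\eta_i=g\,L_i\lambda,\qquad 1\le i\le d .\tag{21}
$$

Integration by parts changes $\eta$ into a vector $\tilde\eta$ with $D\tilde\eta=\lambda n$, where $n_i=L_i^*g$ and $L_i^*$ is the formal adjoint.

The $n_i$ are linearly independent when $g=e^{c_0t}+\dots+e^{c_kt}$ with the $c_j$ distinct modulo $\beta\mathbb Z$. Indeed, a relation would give, for each $l$, a polynomial of degree at most $k$ with $k+1$ roots. Their Wronskian is analytic in $t$ and the jet of $g$, so it is non-zero on a dense open set.

On that set we use the standard reduction of a linear time-varying system [14]. Let the row $e$ satisfy $e\,n^{(j)}=0$ for $j<d-1$ and $e\,n^{(d-1)}=1$, and put $h=e\tilde\eta$. Then $h^{(j)}=e^{(j)}\tilde\eta$ for $j<d$, with independent rows $e^{(j)}$, and $h^{(d)}=e^{(d)}\tilde\eta\pm\lambda$. Thus $[g,h]$ is a flat output of (21), and $\theta=\arctan\lambda$ is regular.

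*A map to the vessel.* Regard $I$ and $\mu$ as functions of $(t,\theta,r,s)$, and put

$$
\sigma_*=\mu^{-1}\sum_iC_i(I)\,\eta_i .
$$

Then $\nabla\sigma_*$ vanishes wherever all $D^j\delta$ do. Since $\theta,r,s,\delta,D\delta,\dots$ are coordinates on the jets of the heading, Hadamard's lemma gives

$$
\nabla\sigma_*=\sum_{j=0}^{k-3}H_j\,D^j\delta .
$$

The $H_j$ are linear in $(g,\eta)$, and $\eta$ occurs only in $H_0$. On the singular jets, the coefficient of $g$ in $H_{k-3}$ is $-\kappa rA_k/(\mu\cos^2\theta)$.

Repeated use of $HD^j\delta=\nabla(HD^{j-1}\delta)-(\nabla H)D^{j-1}\delta$ yields a solution of (20), in which

$$
q=-\sum_j(-\nabla)^jH_j
$$

and $\sigma=\sigma_*$ on the singular jets.

Finally, fix $t$ and a singular jet of the heading with $A_k\ne0$. Then $\sigma$ is a non-zero linear form in $\eta$. Each $D^jq$ is linear in $\eta,g,\dots,g^{(j+k-3)}$, with a non-zero coefficient on the last variable. The linear map from $\eta$ and the jet of $g$ to $\sigma$ and the jet of $q$ is therefore onto. This proves the independence of the differentials, and shows that every singular jet with $A_k\ne0$ is attained. Since $A_k$ and the Wronskian are non-zero on dense open sets, the theorem follows. ∎
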